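# Removing the Participation Bias by Timing the Ratings

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Kong and Liu showed that if raters participate with unknown, rating-dependent probabilities in $[q,1]$, then the minimax regret of rating aggregation tends to a positive constant. We show that this constant can be removed by using the times at which ratings arrive, and we determine how fast. Each rater responds after a memoryless delay, whose unknown rate may depend arbitrarily on her rating and on hidden traits.

We give an aggregator that is within a factor of 8 of minimax for every sample size $n$, every $q$ and every time resolution. With $k$ periods, the limiting regret is exactly the inverse square of a Chebyshev polynomial. In finite samples the regret has three phases, and we find the sharp exponent in each and both thresholds. With exact timestamps, the exponent traces a cycloid. For fixed $q$ the regret is then $\exp\big(-4\sqrt{\pi^{-1}\ln\frac1{1-q}\,\ln n}\big)$ up to logarithmic factors. The same exponents are attainable when $n$ is unknown. When $n$ is known, even the order of arrival suffices for vanishing regret.

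## 1 Introduction

A course ends, and its evaluation form stays open for two weeks. Students who loved or hated the course fill it in on the first evening. Others get around to it on day thirteen. Some would have answered on day twenty, had the form still been open. The instructor is shown a histogram, in which a first-evening rating and a last-minute rating look the same.

Guo, Kong and Liu [10] asked how well the average of all ratings can be recovered from such a histogram, assuming only that everyone participates with probability at least $q$. On the scale $\{1,\dots,m\}$, they showed that the optimal worst-case regret tends to $\big(\frac{(m-1)(1-q)}{2(1+q)}\big)^2$. More raters cannot push the regret below this level.

The platform, however, also knows when each rating arrived. Survey researchers have long extrapolated from late respondents to nonrespondents [3], but the rule that the two groups resemble each other can fail [12]. We ask what timing is worth in the worst case, when nothing is assumed about how a rater's promptness is related to her opinion.

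### 1.1 Problem Statement

We rescale the $m\ge2$ ratings to equally spaced points of $[-1,1]$. To return to the original scale, multiply every regret by $(m-1)^2/4$. Fix $q\in(0,1)$ and put $\tau=\ln\frac1{1-q}$.

Rater $i$ has a rating $x_i$ and a hidden rate $\lambda_i\in[\tau,\infty)$. The $n$ pairs $(x_i,\lambda_i)$ are drawn independently from an arbitrary distribution $\mathsf P$, the *information structure*. Given these pairs, the raters wait independent exponential times with rates $\lambda_i$. A rater reports if her delay is at most 1, which has probability $1-e^{-\lambda_i}\ge q$.

The window $[0,1]$ is split into $k$ equal periods. For each report, the aggregator sees the rating $x_i$ and its period $t_i$. When $k=\infty$, $t_i$ is the exact delay. We write $t_i=\varnothing$ for a rater who does not report.

For finite $k$, put $\rho=(1-q)^{1/k}$ and $z=e^{-\lambda/k}\in(0,\rho]$. Then
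$$\Pr[t=j\mid\lambda]=(1-z)z^{j-1}\quad(1\le j\le k),\qquad \Pr[t=\varnothing\mid\lambda]=z^k. \tag{1}$$
So the model also describes $k$ invitations, each of which is answered with a personal probability of at least $1-\rho$.

Let $\bar x=\frac1n\sum_i x_i$. The minimax regret is
$$R^*_{n,k}=\inf_f\sup_{\mathsf P}\ \mathbb E\big[(f-\bar x)^2\big].$$
This is the loss used in the abstract and the proofs of [10]. Their problem statement uses the excess squared error for $\mu=\mathbb E[x]$. Since $\mathbb E(\bar x-\mu)^2\le1/n$, the two minimax values are asymptotically equal whenever $nR^*_{n,k}\to\infty$. This covers every fixed $q$.

For finite $k$, continuity lets us include $z=0$. The case $k=1$ is then the model of [10]. For $k\ge2$, memoryless timing is an additional assumption, which Section 5 relaxes. Some assumption is necessary, since otherwise every report could arrive at the same instant. Raters with the same rating may have different rates, and our lower bounds use this freedom.

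**Example 1.1 (Why the histogram is not enough).** Let $k=2$ and $q=3/4$, so $\rho=1/2$. From the histogram, the best limiting regret is $1/7^2$. Now give weight $16/17$ to first-period ratings and $32/17$ to second-period ratings. A rater's expected weight is $(16+16z-32z^2)/17$, which is within $1/17$ of 1 for all $z\in[0,1/2]$. The limiting regret falls to $1/17^2$.

### 1.2 Summary of Results

**The sample size $n$ is known.** Section 3 introduces the Wave-Extrapolating Aggregator (WEA), proves that it is always within a factor of 8 of optimal, and computes the optimal regret. The table shows the behavior for fixed $q$ as $n\to\infty$. Here $T_k$ is the Chebyshev polynomial of degree $k$.

| What is recorded | Minimax regret |
|---|---|
| Histogram [10] | tends to $\big(\frac{1-q}{1+q}\big)^2$ |
| One of $k$ periods | tends to $T_k(2/\rho-1)^{-2}$ |
| Exact time | $(\ln n)^{O(1)}\exp\big(-4\sqrt{\tau\ln n/\pi}\big)$ |
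| Order of arrival | tends to $0$ |

Our main results, Theorems 3.4 and 3.5, let $n$, $k$ and $q$ vary together. In particular, they say when it costs almost nothing not to know the participation probabilities. A regret of $(1-q)/n$ is unavoidable even when these are known. With the histogram, reaching this order requires $1-q=O(1/n)$. With timestamps, $1-q=n^{-2/\pi}$ suffices up to logarithmic factors, and the constant $2/\pi$ is sharp.

**The sample size $n$ is unknown.** Section 4 attains the same Chebyshev limit and the same exponents without knowing how many raters stayed silent.

**The timing model is imperfect.** Section 5 finds the minimax regret, up to a constant factor, when delays are only approximately memoryless. It also shows that the regret vanishes under an arbitrary unknown time trend shared by the raters.

## 2 Related Literature

**Robust Aggregation.** The worst-case approach to aggregation follows Arieli, Babichenko and Smorodinsky [2]. Guo, Kong and Liu [10] applied it to participation bias. The interval of means compatible with bounded selection probabilities was found by Aronow and Lee [4], and Bücker [6] gives the sharp interval when the response rate is also known. These works do not use response times, and their uncertainty does not vanish as $n$ grows.

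**Participation Bias.** Repeated attempts with a personal response probability go back at least to Deming [7]. Potthoff, Manton and Woodbury [15] weight respondents by the number of callbacks under a parametric model. Miao et al. [13] obtain identification and efficient estimation by assuming that the outcome has the same effect on the response odds in the first two calls. We leave the joint law of ratings and rates unrestricted, apart from the bound $q$. We know of no earlier determination of the minimax error in this setting.

**Optimal Extrapolation.** The near-optimality of linear estimators by convex duality is due to Donoho and Liu [8], Juditsky and Nemirovski [11], and Polyanskiy and Wu [14]. Theorem 3.2 applies their idea to the random target $\bar x$. Wu and Yang [18] use Chebyshev polynomials to estimate the unseen, and [1, 9] are recent minimax results for related count models. Those models observe repeated events, whereas a rater is seen at most once.

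The closest analytic result is by Brown and Grabovsky [5]. They show that a completely monotone function known to precision $\epsilon$ on $[0,1]$ is determined at a fixed $s>1$ to precision $\epsilon^{(2/\pi)\arcsin(1/s)+o(1)}$. Their exponent appears as the factor $2\theta/\pi$ in Theorem 3.5. Our problem has an infinite horizon, sampling noise that depends on time, a bound $\tau$ that may grow with $n$, and discrete periods. The phase transitions come from these features. We use standard tools of potential theory [16, 17], and the main work is to solve the resulting obstacle problem explicitly.

## 3 Rating Aggregation with Known Sample Size

A *weight function* assigns a real number $\omega(t)$ to each reporting time, with $\omega(\varnothing)=0$. Weights may be negative. Define
$$\varepsilon=1-\omega,\qquad B(\lambda)=\mathbb E[\varepsilon(t)\mid\lambda],\qquad V(\lambda)=\mathbb E[\varepsilon(t)^2\mid\lambda].$$
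For real $\nu\ge1$, let
$$\Lambda_k(\nu)=\min_\omega\ \sup_{\lambda\ge\tau}\ \big\{B(\lambda)^2+V(\lambda)/\nu\big\}. \tag{2}$$
For finite $k$, this is a convex program in $k$ variables.

**Definition 3.1 (Wave-Extrapolating Aggregator).** Let $\omega$ solve (2) with $\nu=n$. Then $f^{WEA}=\frac1n\sum_{i:\,t_i\ne\varnothing}\omega(t_i)x_i$.

**Theorem 3.2.** For all $n,m,q$ and $1\le k\le\infty$,
$$\Lambda_k(n)/8\ \le\ R^*_{n,k}\ \le\ \sup_{\mathsf P}\mathbb E(f^{WEA}-\bar x)^2\ \le\ \Lambda_k(n).$$
The upper bound holds even if the pairs $(x_i,\lambda_i)$ are arbitrarily correlated across raters.

*Proof Sketch.* The upper bound is a bias–variance calculation. For the lower bound, nature draws rates from the dual solution of (2) and tilts the ratings by a multiple of $\pm B(\lambda)$. The first-order conditions make the sign almost invisible in the reports. Complete proofs of all results are in Appendix A.

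### 3.1 Analysis of WEA in the asymptotic case

**Theorem 3.3.** For finite $k$, let $\delta_k=1/T_k(2/\rho-1)$. Then $R^*_{n,k}\ge\delta_k^2$ for every $n$, and WEA has regret at most $\delta_k^2+O_{k,q}(1/n)$.

*Proof Sketch.* As a function of $z$, the bias $B$ can be any polynomial of degree at most $k$ with $B(1)=1$. The smallest one on $[0,\rho]$ is a Chebyshev polynomial. Nature places raters at its extrema, with alternating extreme ratings.

For $k=1$, this recovers the regret and the worst information structures of [10]. For an example with reminders, suppose each of three invitations is answered with probability at least $0.3$. The best limiting regret from the pooled histogram is about $1/23$, while $\delta_3^2\approx1/402$.

### 3.2 Analysis of WEA in the finite case

The Chebyshev weights can have a large variance, so a finite sample may not support them. To state the optimal trade-off, let $K(a)=\int_0^1\frac{dy}{\sqrt{(1-y^2)(1-a^2y^2)}}$ and
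$$r=\sqrt\rho,\qquad a_0=\frac{1-r}{1+r},\qquad \ell_0=2a_0K(a_0),\qquad \ell_1=\operatorname{arccosh}(1+2/r).$$
For $c\in(0,1)$, put $a=\frac{c+a_0}{1+a_0c}$ and $\kappa=\sqrt{\frac{1-c^2}{1-a^2c^2}}$, and define
$$h_c(y)=\frac{2\kappa(1-ac)(ay^2+c)}{(y^2-c^2)\sqrt{(1-y^2)(1-a^2y^2)}},\qquad L(c)=\int_{1/a}^\infty h_c,\qquad U(c)=\int_{c/a}^1h_c .$$
The exponent is
$$\Phi(\ell)=\begin{cases}\ell+\ln(1/r), & 0\le\ell\le\ell_0,\\ U(c)\ \text{ where } L(c)=\ell, & \ell_0<\ell<\ell_1,\\ \operatorname{arccosh}(2/\rho-1), & \ell\ge\ell_1.\end{cases}$$

**Theorem 3.4 (Three phases).** The function $\Phi$ is well defined. For all $n,m,q$ and finite $k$,
$$\ln\frac1{R^*_{n,k}}=2k\,\Phi\Big(\frac{\ln n}{2k}\Big)+O\Big(\ln\frac{k}{\rho(1-\rho)}\Big),$$
with an absolute implied constant. On $(\ell_0,\ell_1)$, $\Phi$ is strictly smaller than both of the other two expressions.

Up to the stated error, the regret in the first phase is $(1-q)/n$. This much is lost even when all rates are known to equal $\tau$, because the missing ratings may be independent fair signs. In the third phase the regret is $\delta_k^2$, so more raters no longer help. The last sentence of the theorem says that both thresholds are sharp.

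*Proof Sketch.* Program (2) asks how large a polynomial can be at $1/r$ if it is bounded by 1 on $[0,r]$ and by $\sqrt n$ on the unit circle. The second constraint binds on the whole circle, on an arc, or nowhere. These are the three phases. In the middle phase, a quadratic change of variable gives the extremal subharmonic function explicitly. Discretizing its Riesz measure gives a matching polynomial.

### 3.3 Analysis of WEA with exact timestamps

Define
$$\Psi(n,\tau)=\min_{0<\theta\le\pi/2}\Big\{\tau\cot\frac\theta2+\frac{2\theta}\pi\ln n\Big\}.$$

**Theorem 3.5 (Cycloid law).** For all $n,m,q$,
$$\ln\frac1{R^*_{n,\infty}}=\Psi(n,\tau)+O\big(\ln(2+\ln n+\tau+1/\tau)\big),$$
with an absolute implied constant. WEA with $k=\lceil(2+\ln n+\tau)^2\rceil$ periods attains this bound.

For fixed $q$, we have $\Psi=4\sqrt{\tau\ln n/\pi}+o(1)$. So the regret vanishes faster than any power of $1/\ln n$, but more slowly than any power of $1/n$.

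If $1-q=n^{-\beta}$ for a fixed $\beta>0$, then $R^*_{n,\infty}=n^{-\gamma}(\ln n)^{O(1)}$. For $\beta\ge2/\pi$, the exponent is $\gamma=1+\beta$. For smaller $\beta$, it is strictly less than $1+\beta$ and lies on the cycloid
$$\beta=\tfrac2\pi(1-\cos\theta),\qquad\gamma=\tfrac2\pi(\theta+\sin\theta),\qquad0<\theta<\pi/2.$$
For example, $\gamma=1$ is reached at $\beta\approx0.208$, whereas the histogram requires $\beta=1/2$.

*Proof Sketch.* The upper bound follows by expanding Theorem 3.4 for short periods. For the lower bound, $B$ is an entire function of $\lambda$ with $B(0)=1$. The maximum principle shows that $B$ and $V$ cannot both be small.

## 4 Rating Aggregation with Unknown Sample Size

WEA uses $n$ twice, to normalize and to choose the weights. Both uses can be avoided. For a weight function $\omega$, let $y_\omega$ be the ratio $\sum_i\omega(t_i)x_i/\sum_i\omega(t_i)$, clipped to $[-1,1]$. Set $y_\omega=0$ if the denominator is not positive.

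**Definition 4.1 (Self-normalized WEA).** If there are $n_o\ge1$ reports, output $y_\omega$, where $\omega$ solves (2) with $\nu=2^{\lfloor\log_2n_o\rfloor}$. If there are none, output 0.

**Theorem 4.2.**

1. For all $n$ and $k\le\infty$, self-normalized WEA has regret at most $48\Lambda_k(n)/q$. It therefore attains the bounds of Theorems 3.4 and 3.5.
2. For finite $k$, let $\omega$ be the weights whose bias is $\delta_kT_k(2z/\rho-1)$. The worst-case regret of the aggregator $(1-\delta_k^2)y_\omega/(1-\delta_k^2y_\omega^2)$ tends to $\delta_k^2$ as $n\to\infty$.

*Proof Sketch.* Normalizing by the total weight costs a factor of 4, and $n_o$ is rarely below $qn/2$. The second aggregator applies the midpoint idea of [10] after reweighting.

## 5 Rating Aggregation with an Imperfect Timing Model

Call a law $\mathsf Q$ of $(x,t)$ *$\eta$-close to the model* if some information structure induces a law $\mathsf P$ of $(x,t)$ with $d\mathsf Q/d\mathsf P\le2$ and $\chi^2(\mathsf Q\|\mathsf P)\le\eta^2$.

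**Proposition 5.1.** Let $0<\eta^2\le1-q$ and $\nu=\min(n,\eta^{-2})$. For independent raters drawn from an unknown law that is $\eta$-close to the model, the minimax regret lies between $\Lambda_k(\nu)/8$ and $4\Lambda_k(\nu)$.

Misspecification thus acts as a cap on the sample size: Theorems 3.4 and 3.5 hold with $\nu$ in place of $n$.

Weekends, reminders and fading interest can distort timing far more. Suppose rater $i$ has hazard $\lambda_iH'(t)$, where $H$ is an unknown increasing bijection of $[0,1]$. Such a change of clock preserves the order of arrival, and the order is enough.

**Theorem 5.2.** Fix $q$. There are aggregators that use only $n$ and the reported ratings in order of arrival, and whose worst-case regret tends to 0 as $n\to\infty$.

*Proof Sketch.* The cumulative rating is an analytic function of the fraction of raters who have responded. Its observed part therefore determines its value at full participation. Compactness makes this uniform.

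## 6 Conclusion

When delays are memoryless, the constant regret caused by participation bias comes from discarding time. We determined the exact limiting regret for any number of periods and the sharp finite-sample exponents, with or without knowledge of the sample size. Two questions remain open. One is to find the polynomial prefactors in Theorems 3.4 and 3.5. The other is to find the optimal rate in Theorem 5.2, for which we prove only convergence.

## A Omitted Proofs

We use the following *two-point bound*. If two laws generate identically distributed observations and have mean ratings $\pm d$, then every $f$ has regret at least $\max_\pm(\mathbb Ef\mp d)^2\ge d^2$ under one of them.

### Proof of Theorem 3.2

**Upper bound.** We have $\bar x-f^{WEA}=\frac1n\sum_i\varepsilon(t_i)x_i$. Given all pairs $(x_i,\lambda_i)$, the summands are independent. The conditional second moment is therefore at most
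$$\Big(\frac1n\sum_i|B(\lambda_i)|\Big)^2+\frac1{n^2}\sum_iV(\lambda_i)\le\sup_\lambda\{B(\lambda)^2+V(\lambda)/n\}. \tag{3}$$

**A pair of information structures.** Fix $\nu\ge1$. Weight functions range over $\mathbb R^k$, or over $L^2[0,1]$ if $k=\infty$. For each $\lambda$, the objective in (2) is convex, continuous and coercive in $\omega$, so its sublevel sets are weakly compact. By the finite intersection property, the minimum in (2) is attained and $\Lambda_k(\nu)=\sup_F\Lambda_F$. Here $\Lambda_F$ is the value of (2) with $\lambda$ restricted to a finite set $F$.

Fix $F$. The minimax theorem gives a saddle point, consisting of a weight function $\omega$ and a distribution on $F$. Draw $\lambda$ from this distribution, and let $p_0=\Pr[t=\varnothing]$. Then $B^2\le\Lambda_F$ on $F$, and $\omega$ minimizes $\mathbb EB(\lambda)^2+\mathbb E\varepsilon(t)^2/\nu$, with value $\Lambda_F$. The first-order condition is
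$$\mathbb E[B(\lambda)\mid t]=-\varepsilon(t)/\nu\qquad(t\ne\varnothing).$$
Since $\mathbb E[B(\lambda)\varepsilon(t)]=\mathbb EB(\lambda)^2$ and $\varepsilon(\varnothing)=1$, it follows that
$$\mathbb E[B(\lambda);t=\varnothing]=\Lambda_F-p_0/\nu.$$

Let $\mathsf P_\pm$ have ratings in $\{-1,1\}$ with $\mathbb E_\pm[x\mid\lambda]=\pm B(\lambda)/(2\sqrt{\Lambda_F})$. Put $b(t)=\mathbb E_+[x\mid t]$, $b_0=b(\varnothing)$ and $s=p_0/(\nu\Lambda_F)\in[0,1]$. The identities above give
$$|b|\le\frac12,\qquad\mathbb E[b(t)^2;t\ne\varnothing]\le\frac1{4\nu},\qquad p_0b_0=\frac{1-s}2\sqrt{\Lambda_F}. \tag{4}$$

**Lower bound.** Take $\nu=n$, and choose $\mathsf P_+$ or $\mathsf P_-$ with equal probability. Let $Z$ be the posterior mean of the sign, and let $n_u$ be the number of missing ratings. Given the sign and the data, the missing ratings are independent with mean $\pm b_0$. So the Bayes risk is
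$$n^{-2}\,\mathbb E\big[n_u(1-b_0^2)+n_u^2b_0^2(1-Z^2)\big].$$

If $\mathcal L_\pm$ are the two likelihoods, then $\sqrt{1-Z^2}=2\sqrt{\mathcal L_+\mathcal L_-}/(\mathcal L_++\mathcal L_-)$. Hence
$$\mathbb E\big[n_u\sqrt{1-Z^2}\big]=\int n_u\sqrt{\mathcal L_+\mathcal L_-}=np_0A^{n-1},$$
where $A=p_0+\mathbb E[\sqrt{1-b(t)^2};t\ne\varnothing]\ge1-\frac1{4n}$. In particular $A^{n-1}\ge3/4$. By Jensen's inequality and (4), the Bayes risk is at least
$$\frac{3p_0}{4n}+\frac9{16}p_0^2b_0^2=\Lambda_F\Big(\frac34s+\frac9{64}(1-s)^2\Big)\ge\frac{\Lambda_F}8.$$
Take the supremum over $F$. ∎

### Proof of Theorem 3.3

Write $\varepsilon_j=\varepsilon(j)$ for $1\le j\le k$, and set $\varepsilon_0=0$ and $\varepsilon_{k+1}=1$. Regard $B$ and $V$ as functions of $z$. By (1),
$$B(z)=\sum_{j=0}^k(\varepsilon_{j+1}-\varepsilon_j)z^j. \tag{5}$$
This is a bijection between weight functions and real polynomials of degree at most $k$ with $B(1)=1$. Choosing $B(z)=\delta_kT_k(2z/\rho-1)$ gives $\Lambda_k(n)\le\delta_k^2+O_{k,q}(1/n)$.

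Let $\rho=z_0>\dots>z_k=0$ be the points where $T_k(2z_j/\rho-1)=(-1)^j$. Lagrange interpolation gives numbers $\gamma_j$ of sign $(-1)^j$ such that $P(1)=\sum_j\gamma_jP(z_j)$ whenever $\deg P\le k$. Applying this to the Chebyshev polynomial gives $\sum_j|\gamma_j|=1/\delta_k$.

Under $\mathsf P_\pm$, let $(x,z)=(\pm(-1)^j,z_j)$ with probability $\delta_k|\gamma_j|$. For each period $i$,
$$\mathbb E_\pm[x;t=i]=\pm\delta_k\sum_j\gamma_j(1-z_j)z_j^{i-1}=0.$$
So under both structures, $t$ has the same law and every reported rating is a fair sign given $t$. The means are $\pm\delta_k\sum_j\gamma_j=\pm\delta_k$. Apply the two-point bound. ∎

### Proof of Theorem 3.4

By Theorem 3.2, it suffices to estimate $\Lambda_k(n)$. We do so for all real $n\ge1$. Put $\ell=\frac{\ln n}{2k}$, $\Delta=\ln\frac k{\rho(1-\rho)}$ and $I=[0,r]$.

**First Step: a polynomial problem.** Let $M$ be the maximum of $|P(1/r)|$ over polynomials of degree at most $k$ that satisfy
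$$|P|\le1\ \text{ on } I,\qquad|P|\le e^{k\ell}\ \text{ on the unit circle}. \tag{6}$$
Complex coefficients do not increase $M$, since we can rotate so that $P(1/r)>0$ and then take the real parts of the coefficients.

Given $\omega$, let $P(w)=B(rw)$ and $S=\max_{|w|=1}|P(w)|$. By (5) and Cauchy's estimates, $|\varepsilon_j|\le(k+1)Sr^{1-j}$. With (1), this gives $V(z)\le(k+1)^3S^2$ on $[0,\rho]$.

Conversely, $V(\rho)\ge(1-\rho)r^{2j-2}\varepsilon_j^2$ for $1\le j\le k+1$. So (5) gives $S^2\le4(k+1)^2V(\rho)/(1-\rho)$.

The minimum of $\max(\sup_I|P|^2,S^2/n)$ subject to $P(1/r)=1$ equals $M^{-2}$. Therefore
$$\ln(1/\Lambda_k(n))=2\ln M+O(\Delta).$$
It remains to show that $\ln M=k\Phi(\ell)+O(\Delta)$.

**Second Step: the extremal function.** Fix $c\in(0,1)$. The definition of $a$ gives $c<a<1$ and $\frac{1-a}{1+a}=r\frac{1-c}{1+c}$. Consider
$$w(y)=\frac{1-ay}{1+ay}\cdot\frac{y+c}{y-c}.$$
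This map has degree two. It is invariant under $y\mapsto-c/(ay)$, which swaps the right and left half-planes. On the imaginary axis,
$$w(iv)=-\exp\big(2i\arctan(v/c)-2i\arctan(av)\big).$$
So $w$ maps $\{\operatorname{Re}y>0\}$ conformally onto the complement, in the Riemann sphere, of an arc $\Gamma$ of the unit circle. The arc is centered at $-1$ and has half-angle $\pi-4\arctan\sqrt{ac}$. On the right half-plane, the map has the following properties.

- The points $y=c,\ c/a,\ 1,\ 1/a$ go to $w=\infty,\ 1/r,\ r,\ 0$. The segment $[1,1/a]$ goes to $I$, and $w\to-1$ as $y\to\infty$.
- The map is real and decreasing on $(c,1)$, so $\operatorname{Im}w$ and $\operatorname{Im}y$ have opposite signs.
- Since $w(-\bar y)=1/\overline{w(y)}$, we have $|w|=1$ exactly when $|y|=\sqrt{c/a}$. Hence $|w|>1$ exactly when $|y|<\sqrt{c/a}$.

Off the segment $[1,1/a]$, use the principal square root to define
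$$\sigma(y)=\kappa\sqrt{\frac{1-a^2y^2}{1-y^2}},\qquad u=\operatorname{Re}\int_1^y\sigma\,\frac{dw}w,$$
where
$$\frac{dw}w=-\Big(\frac{2a}{1-a^2y^2}+\frac{2c}{y^2-c^2}\Big)dy. \tag{7}$$
The differential $\sigma\,dw/w$ has residue $-1$ at $y=c$, because $\sigma(c)=1$. Along both sides of $[1,1/a]$ it is purely imaginary, with integrable singularities at the ends. So $u$ is single-valued and vanishes on that segment. The differential is also purely imaginary along the imaginary axis and is regular at $\infty$, so $u$ is constant there.

View $u$ as a function of $w$. It is continuous on $\mathbb C$, harmonic off $I\cup\Gamma$, and equal to $\ln|w|+O(1)$ at infinity. Integrating along the real $y$-axis with (7) gives
$$u=0\text{ on }I,\qquad u=L(c)>0\text{ on }\Gamma,\qquad u(1/r)=U(c).$$

*The function $u$ is subharmonic on $\mathbb C$.* The minimum principle gives $u\ge0$, so the sub-mean inequality holds on $I$. At an interior point of $\Gamma$, the radial derivative $\partial u/\partial\ln|w|$ equals $\sigma(iv)$. Here $|v|<\sqrt{c/a}$ on the outer side and $|v|>\sqrt{c/a}$ on the inner side. Since $\sigma(iv)$ decreases in $|v|$, the derivative jumps upward, and the Laplacian is nonnegative. The two ends of $\Gamma$ are removable by continuity.

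*We have $u\le L(c)$ on the unit circle, strictly off $\Gamma$.* At a point $e^{i\vartheta}\notin\Gamma$ with $0<\vartheta<\pi$, we have $\operatorname{Im}y<0$. Since $\sigma^2=\kappa^2\big(a^2+\frac{1-a^2}{1-y^2}\big)$, also $\operatorname{Im}\sigma<0$. Thus $\partial u/\partial\vartheta=-\operatorname{Im}\sigma>0$, and $u$ increases until it reaches $\Gamma$. The lower half of the circle is symmetric.

Let $G(w)=\operatorname{arccosh}\frac{|w|+|w-r|}r$ be the Green function of the complement of $I$ with pole at infinity. The maximum principle now gives
$$u\le G,\qquad u\le L(c)+\ln^+|w|. \tag{8}$$
The maximum of $G$ on the unit circle is $G(-1)=\ell_1$, and $G(1/r)=\operatorname{arccosh}(2/\rho-1)$.

**Third Step: the range of $c$.** As $c\to0$, we have $a\to a_0$. The substitution $y\mapsto1/(ay)$ shows that $L(c)\to2a_0K(a_0)=\ell_0$. In $U(c)$, the first term of (7) contributes $\ell_0$ in the limit. The second term concentrates near $y=0$, where $\sigma\to1$, and contributes
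$$\lim_{c\to0}\int_{c/a}^\infty\frac{2c\,dy}{y^2-c^2}=\ln\frac{1+a_0}{1-a_0}=\ln\frac1r.$$
So $U(c)\to\ell_0+\ln(1/r)$. Also $i\in\Gamma$ for small $c$, so (8) gives $\ell_0\le G(i)<\ell_1$.

As $c\to1$, the arc shrinks to $\{-1\}$. The function $G-u$ is bounded and harmonic off $I\cup\Gamma$. It vanishes on $I$ and lies in $[0,\ell_1]$ on $\Gamma$. The harmonic measure of $\Gamma$ tends to 0, so $u\to G$ pointwise off $-1$. By (8), $u(w)\le L(c)\le\ell_1$ for $|w|<1$. Taking $w$ close to $-1$ shows that $L(c)\to\ell_1$.

By continuity, each $\ell\in(\ell_0,\ell_1)$ equals $L(c)$ for some $c$. If also $L(c')=\ell$, then $u_c\le u_{c'}$ on $I\cup\Gamma_{c'}$, and hence everywhere by the maximum principle. By symmetry $u_c=u_{c'}$. So $\Phi$ is well defined.

For such $\ell$, the first inequality in (8) is strict at $-1$ and the second is strict at $1$. By the strong maximum principle, both are strict at $1/r$. This proves the last sentence of the theorem.

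**Fourth Step: the value of $M$.** Let $P$ satisfy (6). The maximum principle bounds $\frac1k\ln|P(1/r)|$ by $G(1/r)$ and by $\ell+\ln(1/r)$. If $\ell=L(c)$, we can also apply it to $\frac1k\ln|P|-u$ off $I\cup\Gamma$, which gives the bound $U(c)$. So $\ln M\le k\Phi(\ell)$.

For $\ell\ge\ell_1$, the polynomial $T_k(2w/r-1)$ satisfies (6), since its modulus is at most $e^{kG}$. Its value at $1/r$ is at least $e^{kG(1/r)}/2$, as required.

For the other phases, fix $c$. By the Riesz representation,
$$u(w)=C_0+\int\ln|w-\xi|\,d\mu_c(\xi)$$
for a constant $C_0$ and a probability measure $\mu_c$ on $I\cup\Gamma$. Order this set by traversing $I$ and then $\Gamma$. Let $\xi_j$ be the $(j-\frac12)/k$ quantile of $\mu_c$, and put $P(w)=e^{kC_0}\prod_{j=1}^k(w-\xi_j)$. The distribution functions of $k\mu_c$ and of the counting measure of the $\xi_j$ differ by at most 1. Integration by parts gives Koksma's inequality,
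$$\Big|\sum_j\varphi(\xi_j)-k\int\varphi\,d\mu_c\Big|\le\text{total variation of }\varphi\text{ along }I\cup\Gamma.$$

For $|w|\le1$, take $\varphi(\xi)=\ln\max(|w-\xi|,r/k^2)$. It has a bounded number of monotone pieces, so its variation is $O(\Delta)$. Moreover, $C_0+\int\varphi\,d\mu_c$ is the mean of $u$ on the circle of radius $r/k^2$ about $w$. By (8), this mean is at most $2/k$ if $w\in I$, and at most $L(c)+1/k^2$ if $|w|=1$. Hence
$$\ln|P|\le O(\Delta)\text{ on }I,\qquad\ln|P|\le kL(c)+O(\Delta)\text{ on the unit circle}.$$

Next take $\varphi(\xi)=\ln|1/r-\xi|$. Its variation is $O(\ln\frac{1+r}{1-r})=O(\Delta)$, so $\ln|P(1/r)|\ge kU(c)-O(\Delta)$. Rescaling $P$ to satisfy (6) gives, uniformly in $c$,
$$\ln M\ge kU(c)-k\,(L(c)-\ell)^+-O(\Delta).$$
In the middle phase, choose $c$ with $L(c)=\ell$. In the first phase, let $c\to0$. ∎

### Proof of Theorem 3.5

Again we estimate (2) for all real $n\ge1$ and use Theorem 3.2.

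**Upper bound on the regret.** Put $N=2+\ln n+\tau$, $k=\lceil N^2\rceil$ and $\ell=\frac{\ln n}{2k}$. Then $\ell<\ell_1$, $\Lambda_\infty\le\Lambda_k$ and $\Delta=O(\ln(N+1/\tau))$. So it suffices to show that $2k\Phi(\ell)\ge\Psi-O(1)$. Since $\Psi\le\tau+\ln n\le N$, we may assume that $N$ is large.

If $\ell\le\ell_0$, then $2k\Phi(\ell)=\ln n+\tau\ge\Psi$.

Suppose $\ell>\ell_0$. Note that $a_0=\tanh\frac\tau{4k}<N/k$. For $a\le N/k\le 1/N$, write $\simeq$ for equality up to a factor $1+O(N^{-2})$. Uniformly,
$$h_c(y)\simeq\frac{2a}{y\sqrt{a^2y^2-1}}\ \text{ on }(1/a,\infty),\qquad h_c(y)\simeq\frac{2(a+c/y^2)}{\sqrt{1-y^2}}\ \text{ on }(c/a,1).$$
Write $c=a\cos\theta$. Integrating, and using $\operatorname{artanh}a-\operatorname{artanh}c=\frac\tau{4k}$, we obtain
$$L(c)\simeq\pi a,\qquad U(c)\simeq2a(\theta+\sin\theta),\qquad\tau\simeq4ka(1-\cos\theta).$$
At $a=N/k$ we have $L(c)>\ell$, so $L(c)=\ell$ has a solution in this range. For that solution $\ln n\simeq2\pi ka$, and
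$$2k\Phi(\ell)\simeq4ka(\theta+\sin\theta)\simeq\frac{2\theta}\pi\ln n+\tau\cot\frac\theta2\ge\Psi .$$
Since $\Psi\le N$, the claim follows.

**Lower bound on the regret.** Let $\omega$ attain $\Lambda=\Lambda_\infty(n)$. The function
$$B(\lambda)=\lambda\int_0^1\varepsilon(t)e^{-\lambda t}dt+e^{-\lambda}$$
is entire, with $B(0)=1$ and $|B|\le\sqrt\Lambda$ on $[\tau,\infty)$. Since $V(\tau)\le n\Lambda$, Cauchy–Schwarz gives, for all complex $\lambda$,
$$|B(\lambda)|^2\le n\Lambda\,(1+|\lambda|^2/\tau)\,e^{(\tau-2\operatorname{Re}\lambda)^+}.$$

Write $\lambda=\tau(1+\zeta)/2$. For $\zeta\notin[1,\infty)$, let $D(\zeta)=(1+\sqrt{1-\zeta})^2$. Then $|D|\ge1+|1-\zeta|\ge\max(1,|\lambda|/\tau)$, so
$$|B/D|\le\sqrt{(1+\tau)n\Lambda}\ e^{\tau(-\operatorname{Re}\zeta)^+/2}. \tag{9}$$

Fix $\theta\in(0,\pi/2)$ and put $\alpha=\cos\theta/(1-\cos\theta)$. For $\operatorname{Re}s>0$, define
$$v=\sqrt{1+s^2},\qquad\zeta=\frac{1+\alpha}v-\alpha v,\qquad F(s)=\frac BD\exp\Big(-\frac{\tau\alpha}2s-\frac{\ln n}\pi\arctan s\Big).$$
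Here $\zeta$ is real only when $s$ is real, and then $\zeta<1$. So $F$ is analytic. We have $\operatorname{Re}v>0$ and $|v-s|\le1$, so $-\operatorname{Re}\zeta\le\alpha(\operatorname{Re}s+1)$. Also $\operatorname{Re}\arctan s\ge0$. By (9), $F$ is bounded.

Consider the boundary $s=iy$.

- If $|y|<1$, then $\zeta\ge1$ and $\operatorname{Re}\arctan s=0$. So $|F|\le\sqrt\Lambda$.
- If $|y|>1$, then $\zeta$ is purely imaginary and $\operatorname{Re}\arctan s=\pi/2$. So $|F|\le\sqrt{(1+\tau)\Lambda}$ by (9).

The maximum principle for bounded analytic functions gives $|F|^2\le(1+\tau)\Lambda$ on the whole half-plane.

At $s=\tan\theta$, we have $\zeta=-1$, $B=1$, $|D|<6$ and $\alpha s=\cot(\theta/2)$. Therefore
$$36(1+\tau)\Lambda\ge\exp\Big(-\tau\cot\frac\theta2-\frac{2\theta}\pi\ln n\Big).$$
Optimizing over $\theta$ gives $\Lambda\ge e^{-\Psi}/(36(1+\tau))$. ∎

### Proof of Theorem 4.2

**Part 1.** Fix $\omega$, and let $X=\frac1n\sum_i\varepsilon(t_i)x_i$ and $Y=\frac1n\sum_i\varepsilon(t_i)$. Before clipping, the ratio is $(\bar x-X)/(1-Y)$. We claim that $|y_\omega-\bar x|\le|X|+|Y|$.

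- If $Y\ge1$, then $y_\omega=0$ and the claim is clear.
- If $Y<1$ and no clipping occurs, then $y_\omega-\bar x=Yy_\omega-X$.
- If $Y<1$ and the ratio exceeds 1, then $0\le1-\bar x<Y-X$. A ratio below $-1$ is symmetric.

The bound (3) applies to both $X$ and $Y$. So if $\omega$ solves (2) with $\nu=2^j\le n$, then
$$\mathbb E(y_\omega-\bar x)^2\le4\Lambda_k(2^j)\le4n2^{-j}\Lambda_k(n).$$
On the event $n_o\ge qn/2$, the selected $j$ satisfies $qn/4<2^j\le n$. Summing over these $j$ bounds the contribution of this event by $32\Lambda_k(n)/q$.

The count $n_o$ is binomial with success probability at least $q$. By Chebyshev's inequality, $\Pr[n_o<qn/2]\le4(1-q)/(qn)$. Since $V(\tau)\ge1-q$, we have $\Lambda_k(n)\ge(1-q)/n$. The loss is at most 4, so this event contributes at most $16\Lambda_k(n)/q$.

Finally, $1/q\le1/(1-\rho)$ and $1/q\le1+1/\tau$. So the error terms of Theorems 3.4 and 3.5 absorb the factor $48/q$.

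**Part 2.** Write $\delta=\delta_k$. The weights are bounded, and $\mathbb E[\omega(t)\mid x,\lambda]\in[1-\delta,1+\delta]$. So $y_\omega$ converges in probability to $y=\mathbb E[\omega x]/\mathbb E[\omega]$, uniformly in $\mathsf P$.

If $|\mu|=1$, then $y=\mu$. Otherwise, $\frac{1+y}{1-y}=\frac{\mathbb E[\omega(1+x)]}{\mathbb E[\omega(1-x)]}$ is within a factor $\frac{1+\delta}{1-\delta}$ of $\frac{1+\mu}{1-\mu}$. In both cases,
$$\frac{y-\delta}{1-\delta y}\le\mu\le\frac{y+\delta}{1+\delta y}.$$
This interval has midpoint $\frac{(1-\delta^2)y}{1-\delta^2y^2}$ and half-length $\frac{\delta(1-y^2)}{1-\delta^2y^2}\le\delta$. The midpoint is continuous on $[-1,1]$, so the worst-case regret is at most $\delta^2+o(1)$. Theorem 3.3 gives the matching lower bound. ∎

### Proof of Proposition 5.1

**Upper bound.** Use $\frac1n\sum_i\omega(t_i)x_i$ with the weights that attain $\Lambda_k(\nu)$. By Cauchy–Schwarz,
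$$|\mathbb E_{\mathsf Q}[x\varepsilon]|\le|\mathbb E_{\mathsf P}[x\varepsilon]|+\eta\sqrt{\mathbb E_{\mathsf P}\varepsilon^2}.$$
Also $\mathbb E_{\mathsf Q}\varepsilon^2\le2\mathbb E_{\mathsf P}\varepsilon^2$. So the regret is at most $2\mathbb E_{\mathsf P}B^2+(2\eta^2+2/n)\mathbb E_{\mathsf P}V\le4\Lambda_k(\nu)$.

**Lower bound.** If $\nu=n$, apply Theorem 3.2. Otherwise $\nu=\eta^{-2}$, and we use two pairs of laws.

First, take $\mathsf P_\pm$ from (4), and replace each reported rating by a fair sign. The new laws have density at most 2 with respect to $\mathsf P_\pm$. Their $\chi^2$-divergence is $\mathbb E[b^2/(1-b^2);t\ne\varnothing]\le\eta^2/3$. They generate the same observations and have means $\pm p_0b_0$. The two-point bound gives $(1-s)^2\Lambda_F/4$.

Second, start from $\lambda=\tau$ and fair signs, and tilt the missing ratings to have mean $\pm\eta/\sqrt{1-q}$. These laws are $\eta$-close to the model, and their means are $\pm\eta\sqrt{1-q}$. The two-point bound gives $(1-q)\eta^2\ge p_0/\nu=s\Lambda_F$.

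The larger of the two bounds is at least $\Lambda_F/8$. Take the supremum over $F$. ∎

### Proof of Theorem 5.2

The law of the ordered reports does not depend on $H$, so assume $H(t)=t$. For an information structure $\mathsf P$, put $S(t)=\mathbb Ee^{-\lambda t}$, $X(t)=\mathbb E[xe^{-\lambda t}]$ and $p_{\mathsf P}=1-S(1)$. Define $g_{\mathsf P}$ on $[0,1]$ by $g_{\mathsf P}(1)=\mu$ and
$$g_{\mathsf P}(1-S(t))=\mu-X(t)\qquad(t\ge0). \tag{10}$$
This function is 1-Lipschitz, because $|x|\le1$. Let $\Theta(\mathsf P)$ be the pair consisting of $p_{\mathsf P}$ and the function $v\mapsto g_{\mathsf P}(\min(v,p_{\mathsf P}))$.

Estimate this pair by $n_o/n$ and by $1/n$ times the sum of the first $\min(\lfloor nv\rfloor,n_o)$ reported ratings. The empirical versions of $1-S(t)$ and $\mu-X(t)$ converge uniformly in $t$ and in $\mathsf P$, by the Vapnik–Chervonenkis theorem for intervals. Together with the Lipschitz property, this shows that the estimate converges to $\Theta(\mathsf P)$ in the supremum norm, in probability, uniformly in $\mathsf P$.

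The aggregator picks a structure whose $\Theta$ is closest to the estimate, up to $1/n$, and outputs its mean. It suffices to show that $\|\Theta(\mathsf P_j)-\Theta(\tilde{\mathsf P}_j)\|\to0$ implies $\mu_j-\tilde\mu_j\to0$.

Take any subsequence, and pass to a further one along which the following hold:

- both sequences of structures converge weakly on the compact set $[-1,1]\times[\tau,\infty]$;
- $g_{\mathsf P_j}\to g$ and $g_{\tilde{\mathsf P}_j}\to\tilde g$ uniformly;
- both response rates tend to the same $p\ge q$.

Then $g=\tilde g$ on $[0,p]$. We must show that $g(1)=\tilde g(1)$, which is immediate if $p=1$.

Suppose $p<1$. For $t>0$, the function $e^{-\lambda t}$ is continuous on $[\tau,\infty]$, so (10) passes to the limit. The limiting $S$ and $X$ are real analytic on $(0,\infty)$. Since $S(1)=1-p>0$, we have $S'<0$, and $\lambda\ge\tau$ gives $S(t)\to0$ as $t\to\infty$. Hence $g$ is real analytic on $(1-S(0+),1)$, an open interval that contains $p$. The same holds for $\tilde g$ on its own such interval. The two functions agree just to the left of $p$, so they agree on $[p,1)$. By continuity, $g(1)=\tilde g(1)$. ∎
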